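\documentclass[12pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\renewcommand{\S}{\mathbb S}
\newcommand{\Wcal}{\mathcal W}
\newcommand{\Qcal}{\mathcal Q}
\newcommand{\Kcal}{\mathcal K}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\one}{\mathbf 1}

\title{The Modulus of Continuity of the Wasserstein Logarithm for Circular Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the logarithmic map of the 2-Wasserstein space of the circle. Beraha and Pegoraro showed that, at an absolutely continuous reference measure, this map is a homeomorphism onto its image. We determine its modulus of continuity within a factor of ten, at every atomless reference measure, at every scale and with respect to every distance $W_p$, $1\le p<\infty$. In particular, the map is $1/2$-H\"older for $W_2$ if and only if the reference has a bounded density with integrable reciprocal, and every exponent between $1/3$ and $1/2$ is the sharp one for some bounded density. On data with densities bounded above and below we compute the Lipschitz constant exactly. As applications, we control the logarithm at a Wasserstein barycentre and answer the question of whether the Procrustes algorithm converges to the barycentre: it does for data with full support, and it can fail otherwise.
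\end{abstract}
\textbf{Keywords}: Optimal Transport, Circular Measures, Quantitative Stability, Logarithmic Map, Wasserstein Barycentre

\section{Introduction}

Many statistical methods for data in a nonlinear space begin by moving the observations to a tangent space, where linear tools are available. Their conclusions can be trusted only as far as this step preserves the geometry of the sample. For probability measures on the real line nothing is lost, because the logarithmic map of the 2-Wasserstein space is an isometry. On other ground spaces the map distorts distances, by an amount that depends on the point of tangency.

This paper is about measures on the circle $\S_1$, for which \citet{BP} developed a Principal Component Analysis (PCA) in the tangent space at a reference measure $\mu$. Write $T_\mu^\nu$ for the optimal map from $\mu$ to $\nu$, $\log_\mu(\nu)$ for its real-valued lift, and $d_R$ for the arc-length distance. The method rests on their Theorem 5, which states that, for absolutely continuous $\mu$,
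\begin{equation}\label{eq:BP}
W_2^2(\nu_1,\nu_2)\le\int_{\S_1}d_R^2(T_\mu^{\nu_1},T_\mu^{\nu_2})\dd\mu
\le\|\log_\mu(\nu_1)-\log_\mu(\nu_2)\|_{L^2_\mu}^2,
\end{equation}
and that $\log_\mu$ is continuous. Hence $\log_\mu$ is a homeomorphism onto its image. The continuity comes with no rate: it does not say how far apart two similar datapoints can land, nor which references should be avoided. We answer both questions with one formula.

\subsection{Related Works}

Optimal transport between periodic measures was studied by \citet{CE}, and \citet{DSS} reduced the problem on $\S_1$ to the choice of one shift of a quantile function. Besides \citet{BP}, linearisations of the Wasserstein space were proposed by \citet{SS} on manifolds and by \citet{LCOT} on the circle. The latter work uses the middle term of \eqref{eq:BP}. \citet{GRS} showed that the Wasserstein space of the circle is not flat.

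Most quantitative results on the map $\nu\mapsto T^\nu_\mu$ concern $\R^d$, following \citet{Gigli} and \citet{DM}. For compactly supported measures, \citet{Merigot} obtained the sharp bound $W_1^{1/4}$ when $\mu$ has a bounded density. \citet{Ford} obtained the exponent $\beta/(2+2\beta)$ when balls of radius $r$ have $\mu$-mass $O(r^{d-1+\beta})$. With respect to $W_2$ and for $d\geq2$, the sharp exponent is $1/3$ for uniform measures on convex bodies \citep{OpenAI} and for log-concave measures \citep{WW}. \citet{Letrouit} constructed a reference with no H\"older bound, and a reference with bounded density whose exponent for $W_p$ is at most $p/(2p+2)$. Lipschitz bounds hold under regularity assumptions \citep{BM,CDK}.

On Riemannian manifolds, H\"older bounds were proved by \citet{KLM}. The best estimate for arbitrary targets that we know to cover the circle is Theorem 1.1 of \citet{HZ}. It bounds the square root of the middle term of \eqref{eq:BP} by $CW_1^{1/4}$ when $\mu$ has a bounded density. Their examples of sharpness require dimension at least two.

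These results give an exponent for a class of references, and show sharpness on particular members of the class. We are not aware of an earlier result that gives the modulus of each individual reference, apart from the isometric case of the line.

\subsection{Our Contribution and Outline}

Our main result, Theorem \ref{thm:main}, gives matching upper and lower bounds for the modulus of continuity of $\log_\mu$. It holds for every atomless $\mu$, including singular measures, and its constants are absolute. The bounds depend on $\mu$ only through the lengths of the arcs of a given mass. We deduce necessary and sufficient conditions for each H\"older exponent. In particular, on the circle the rate $W_1^{1/4}$ of \citet{HZ} is sharp for exactly those bounded densities whose support has a gap. Theorem \ref{thm:lip} treats data with densities between two positive constants. It identifies the references at which $\log_\mu$ is bi-Lipschitz on such data, and gives the best constant.

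We then turn to the reference used in PCA, the Wasserstein barycentre. Theorem \ref{thm:bary} shows that its modulus is at most ten times the worst modulus among the datapoints. Theorem \ref{thm:algo} addresses the convergence of the algorithm that computes the barycentre, which \citet{BP} left open.

Section \ref{sec:background} sets the notation. Section \ref{sec:main} states the results on the logarithmic map, and Section \ref{sec:pca} those on the barycentre. Section \ref{sec:discussion} discusses what remains open. All proofs are in the appendix.

\section{Background on Optimal Transport on the Circle}\label{sec:background}

\subsection{Periodic quantile functions}

We rescale the circle to length one, so that $\S_1=\R/\Z$ and $d_R(x,y)=\min_{k\in\Z}|x-y-k|$. Let $\Wcal(\S_1)$ be the set of probability measures on $\S_1$, and $W_p$ the $p$-Wasserstein distance associated with $d_R$. Throughout, $1\le p<\infty$ and $p'\in(1,\infty]$ is the conjugate exponent. The symbols $\|\cdot\|_p$ and $\langle\cdot,\cdot\rangle$ refer to the Lebesgue measure on $(0,1)$, and $\tau_tg:=g(\cdot+t)$. We write $A\asymp B$ if $A/B$ stays between two positive constants.

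Let $\Qcal$ be the set of nondecreasing $Q:\R\to\R$ with $Q(u+1)=Q(u)+1$, identified when equal almost everywhere. Differences of elements of $\Qcal$ are periodic, so their norms are invariant under shifts. Moreover,
\begin{equation}\label{eq:mean}
\int_0^1(\tau_tQ-Q)\dd u=t,\qquad \|\tau_tQ-Q\|_1=|t|.
\end{equation}
Denote by $[Q]$ the law of $Q(U)$ modulo one, for $U$ uniform on $(0,1)$. We call $Q$ a \emph{lift} of $[Q]$.

Given $\nu$, set $F_\nu(x)=\nu([0,x))$ on $[0,1)$ and extend it by $F_\nu(x+1)=F_\nu(x)+1$. The lifts of $\nu$ are exactly the shifts of the generalised inverse $F_\nu^-$. They are strictly increasing if and only if $\nu$ is atomless, and continuous if and only if $\nu$ has full support. The following is the only result from optimal transport that our proofs use.

\begin{theorem}[\citealp{DSS}]\label{thm:DSS}
For $P,Q\in\Qcal$,
\[
W_p([P],[Q])=\min_{t\in\R}\|\tau_tQ-P\|_p .
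\]
\end{theorem}

The case $p=1$ follows from the case $p>1$ by letting $p\downarrow1$.

\subsection{The logarithmic map}

Fix an atomless $\mu$, and put $F=F_\mu$ and $R=F^-$. Then $F$ is continuous, $F\circ R=\mathrm{Id}$ everywhere, $R\circ F=\mathrm{Id}$ $\mu$-a.e., and $F$ maps $\mu$ to the uniform measure. Define
\[
\Kcal:=\{Q\in\Qcal:\ \|Q-R\|_2\le\|\tau_tQ-R\|_2\text{ for all }t\in\R\}.
\]
Each $\nu$ has exactly one lift $Q_\nu$ in $\Kcal$ (Lemma \ref{lem:cost}). We set
\[
\log_\mu(\nu):=Q_\nu\circ F,\qquad \exp_\mu(Q\circ F):=[Q].
\]
By Theorem \ref{thm:DSS}, the reduction $T_\mu^\nu$ of $\log_\mu(\nu)$ modulo one is an optimal map. For absolutely continuous $\mu$ these are the definitions of \citet{BP}. Atoms must be excluded, since no map sends a measure with an atom to the uniform measure. The distance in the tangent space is
\[
d_\mu(\nu_1,\nu_2):=\|\log_\mu(\nu_1)-\log_\mu(\nu_2)\|_{L^2_\mu}=\|Q_{\nu_1}-Q_{\nu_2}\|_2 .
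\]
The middle term of \eqref{eq:BP} equals $\|d_R(Q_{\nu_1},Q_{\nu_2})\|_2^2$. It is the cost of a coupling of $\nu_1$ and $\nu_2$, so \eqref{eq:BP} holds for every atomless $\mu$.

\section{Stability of the Logarithmic Map}\label{sec:main}

\subsection{The modulus of continuity}

The quantity to be determined is
\[
\omega_{\mu,p}(\delta):=\sup\{d_\mu(\nu_1,\nu_2):\ \nu_1,\nu_2\in\Wcal(\S_1),\ W_p(\nu_1,\nu_2)\le\delta\}.
\]
For $0<s\le1/2$, let
\[
D_s(u):=R(u+s)-R(u),\qquad \ell(s):=\min\{y-x:\ F(y)-F(x)=s\}.
\]
Thus $D_s(u)$ is the length of an arc of mass $s$ starting at the $u$-th quantile of $\mu$, and $\ell(s)$ is the length of the shortest arc of mass $s$. The \emph{profile} of $\mu$ and its inverse are
\begin{equation}\label{eq:profile}
\Phi_{\mu,p}(s):=\frac{s\,\ell(s)}{\|D_s\|_{p'}},\qquad
\sigma_{\mu,p}(\delta):=\inf\{s\in(0,\tfrac12]:\ \Phi_{\mu,p}(s)\geq\delta\},
\end{equation}
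with $\sigma_{\mu,p}(\delta)=1/2$ if the set is empty. Since $0<\ell(s)\le D_s\le1$ and $\|D_s\|_1=s$,
\begin{equation}\label{eq:basic}
0<s^{1/p}\ell(s)\le\Phi_{\mu,p}(s)\le\ell(s)\le s .
\end{equation}

\begin{theorem}\label{thm:main}
Let $\mu$ be atomless, $1\le p<\infty$ and $0<s\le1/2$.
\begin{enumerate}
\item If $W_p(\nu_1,\nu_2)\le\Phi_{\mu,p}(s)$, then $d_\mu^2(\nu_1,\nu_2)\le3s$.
\item There exist $\nu_1,\nu_2$ with $W_p(\nu_1,\nu_2)\le\Phi_{\mu,p}(s)$ and
\[
d_\mu^2(\nu_1,\nu_2)\geq\int_{\S_1}d_R^2(T_\mu^{\nu_1},T_\mu^{\nu_2})\dd\mu\geq\frac s{32}.
\]
\end{enumerate}
Consequently, for every $\delta>0$,
\begin{equation}\label{eq:main}
\frac1{32}\,\sigma_{\mu,p}(\delta)\le\omega_{\mu,p}(\delta)^2\le3\,\sigma_{\mu,p}(\delta).
\end{equation}
\end{theorem}

The profile is positive, so $\sigma_{\mu,p}(\delta)\to0$ as $\delta\to0$. This recovers the homeomorphism theorem of \citet{BP} and extends it to all atomless references.

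The formula can be read as follows. The logarithm aligns each quantile function with $R$, while $W_p$ aligns the two quantile functions with each other. If these alignments differ by a shift $s$, a mass $s$ may be sent across a gap of the target, which contributes about $s$ to $d_\mu^2$. Optimal displacements have zero Lebesgue mean, and this jump changes the mean by about $\ell(s)$ if it is placed where $\mu$ is most concentrated. The change can be compensated where $\mu$ is sparse, and the least cost of doing so is about $\Phi_{\mu,p}(s)$.

\begin{remark}\label{rem:variants}
By items 1 and 2, the bounds \eqref{eq:main} and the two corollaries below also hold with the middle term of \eqref{eq:BP} in place of $d_\mu^2$. Also, $\omega_{\mu,p}$ is unchanged if the targets are restricted to smooth positive densities. Indeed, $\log_\mu$ is continuous, and convolving both targets with the same kernel does not increase $W_p$.
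\end{remark}

\subsection{H\"older exponents}

\begin{corollary}\label{cor:holder}
Let $\mu$ be atomless, and regard $\log_\mu$ as a map from $(\Wcal(\S_1),W_p)$ to $L^2_\mu$.
\begin{enumerate}
\item It is $\alpha$-H\"older if and only if $\inf_{0<s\le1/2}s^{-1/(2\alpha)}\Phi_{\mu,p}(s)>0$. This never holds for $\alpha>1/2$.
\item It is $1/2$-H\"older if and only if $\mu$ has a bounded density $f$ with $\int_0^1f^{-1/(p-1)}\dd x<\infty$. For $p=1$ the last condition means $1/f\in L^\infty$.
\item It is H\"older with some exponent if and only if, for some $C$ and $\beta\in(0,1]$,
\begin{equation}\label{eq:frostman}
\mu(I)\le C|I|^\beta\quad\text{for all arcs }I.
\end{equation}
Condition \eqref{eq:frostman} implies H\"older continuity with exponent $p\beta/(2p+2\beta)$, and is equivalent to it if $\mu$ does not have full support.
\item Suppose that $\mu$ has a bounded density. As $\delta\to0$, we have $\omega_{\mu,p}(\delta)=o(\delta^{p/(2p+2)})$ if $\mu$ has full support, and $\omega_{\mu,p}(\delta)\asymp\delta^{p/(2p+2)}$ if it does not.
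\end{enumerate}
\end{corollary}

The exponents $1/4$ for $W_1$ and $1/3$ for $W_2$, known in dimension two and higher, therefore appear already on the circle. A single zero of the density produces all the intermediate exponents.

\begin{corollary}\label{cor:zero}
Let $\mu$ have density $f(x)\asymp d_R(x,x_0)^k$, with $k\geq0$. Then, as $\delta\to0$,
\[
\omega_{\mu,2}(\delta)\asymp
\begin{cases}
\delta^{1/2},&k<1,\\
\delta^{1/2}\log^{1/4}(1/\delta),&k=1,\\
\delta^{(k+1)/(3k+1)},&k>1.
\end{cases}
\]
\end{corollary}

For example, the sharp exponent for $W_2$ is $1/2$ at a von Mises distribution, $3/7$ at the cardioid density $1+\cos(2\pi x)$, and $1/3$ at the uniform measure on a half circle.

\subsection{Data with bounded densities}

For $0<a<1<b<\infty$, let $\Wcal_{a,b}$ be the set of measures with a density taking values in $[a,b]$. Their lifts are the Lipschitz $Q\in\Qcal$ with $1/b\le Q'\le1/a$. Let $L_\mu(a,b)\in[1,\infty]$ be the least $L$ such that
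\[
W_2(\nu_1,\nu_2)\le d_\mu(\nu_1,\nu_2)\le L\,W_2(\nu_1,\nu_2)\qquad\text{for all }\nu_1,\nu_2\in\Wcal_{a,b}.
\]

\begin{theorem}\label{thm:lip}
Let $\mu$ be atomless. Then $L_\mu(a,b)<\infty$ if and only if $R$ is absolutely continuous with $R'\in L^2(0,1)$. When $\mu$ has a density $f$, this means $\int_0^1f^{-1}\dd x<\infty$. If $L_\mu(a,b)$ is finite, then
\begin{equation}\label{eq:lip}
L_\mu(a,b)=\sup\left\{\frac{\|q\|_2\,\|R'\|_2}{\langle q,R'\rangle}:\ \frac1b\le q\le\frac1a,\ \int_0^1q\dd u=1\right\}.
\end{equation}
In particular, $L_\mu(a,b)^2=1+(1/a-1)(1-1/b)$ if $\mu$ is uniform, and $L_\mu(a,b)\le1+(b-a)^2/(2ab)$ for every $\mu\in\Wcal_{a,b}$.
\end{theorem}

\section{Consequences for PCA on $\S_1$}\label{sec:pca}

\subsection{The tangent space at the barycentre}

PCA of $\mu_1,\dots,\mu_n$ is usually performed at a barycentre, that is, at a minimiser of $\nu\mapsto\sum_iW_2^2(\nu,\mu_i)$. Since the modulus depends so strongly on the reference, one needs to know that this choice does not create instability. In the next statement, uniqueness is due to \citet{KP} when some $\mu_i$ is absolutely continuous.

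\begin{theorem}\label{thm:bary}
Suppose that at least one of $\mu_1,\dots,\mu_n$ is atomless. Then the barycentre $\bar\mu$ is unique and atomless. If all the $\mu_i$ are atomless, then
\[
\omega_{\bar\mu,p}(\delta)\le10\max_i\omega_{\mu_i,p}(\delta)\qquad\text{for all }\delta>0.
\]
If all the $\mu_i$ belong to $\Wcal_{a,b}$, then so does $\bar\mu$, and for all $i,j$
\[
W_2(\mu_i,\mu_j)\le d_{\bar\mu}(\mu_i,\mu_j)\le\Big(1+\frac{(b-a)^2}{2ab}\Big)W_2(\mu_i,\mu_j).
\]
\end{theorem}

The relative error is of second order in $b-a$. For densities with values in $[0.9,1.1]$, it is below $2.1\%$.

\subsection{The Procrustes algorithm}

\citet{BP} approximate $\bar\mu$ by the iteration of \citet{AE} and \citet{ZP},
\begin{equation}\label{eq:algo}
\nu^{(k+1)}=\exp_{\nu^{(k)}}\Big(\frac1n\sum_{i=1}^n\log_{\nu^{(k)}}(\mu_i)\Big).
\end{equation}
They certify the output a posteriori when all pairwise tangent distances equal the Wasserstein ones. The following conditions can be checked on the data beforehand.

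\begin{theorem}\label{thm:algo}
Suppose that $\nu^{(0)}$ and at least one of $\mu_1,\dots,\mu_n$ are atomless. Then every iterate is atomless, so that \eqref{eq:algo} is well defined.
\begin{enumerate}
\item If all the $\mu_i$, with at most one exception, have full support, then $W_2(\nu^{(k)},\bar\mu)\to0$.
\item If all the $\mu_i$ belong to $\Wcal_{a,b}$, then $W_2(\nu^{(k)},\bar\mu)\le a^{-1}(1-a/b)^{k-1}$ for all $k\geq1$.
\item Two exceptions cannot be allowed in item 1: for $n=2$, there are absolutely continuous $\mu_1,\mu_2,\nu^{(0)}$ with $\nu^{(k)}=\nu^{(0)}\neq\bar\mu$ for all $k$.
\end{enumerate}
\end{theorem}

\section{Discussion}\label{sec:discussion}

We have shown that the distortion caused by linearising circular measures is described by one function of the reference, the profile \eqref{eq:profile}. Peaks of the reference act through $\ell(s)$, and regions of low density act through $\|D_s\|_{p'}$. For data in $\Wcal_{a,b}$, only the latter can destroy the Lipschitz bound.

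We do not claim that the constants $1/32$ and $3$ are optimal. Theorem \ref{thm:main} also concerns the worst pair of targets, and the modulus at one prescribed target may be smaller. Finally, our proofs use the cyclic order of the circle throughout. We do not know what should replace the profile on spheres or tori of higher dimension.

\begin{thebibliography}{99}

\bibitem[\'Alvarez-Esteban et~al.(2016)]{AE}
P.~C. \'Alvarez-Esteban, E.~del Barrio, J.~A. Cuesta-Albertos, and C.~Matr\'an. A fixed-point approach to barycenters in Wasserstein space. \emph{J. Math. Anal. Appl.}, 441:744--762, 2016.

\bibitem[Balakrishnan and Manole(2025)]{BM}
S.~Balakrishnan and T.~Manole. Stability bounds for smooth optimal transport maps and their statistical implications. Preprint, 2025.

\bibitem[Beraha and Pegoraro(2023)]{BP}
M.~Beraha and M.~Pegoraro. Wasserstein principal component analysis for circular measures. arXiv:2304.02402, 2023.

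\bibitem[Caja-Lopez et~al.(2026)]{CDK}
F.-U. Caja-Lopez, M.~G. Delgadino, and J.~Kitagawa. Stability of optimal transport maps and second variation of the 2-Monge--Kantorovich distance. arXiv:2605.24232, 2026.

\bibitem[Cordero-Erausquin(1999)]{CE}
D.~Cordero-Erausquin. Sur le transport de mesures p\'eriodiques. \emph{C. R. Acad. Sci. Paris S\'er. I}, 329:199--202, 1999.

\bibitem[Delalande and M\'erigot(2023)]{DM}
A.~Delalande and Q.~M\'erigot. Quantitative stability of optimal transport maps under variations of the target measure. \emph{Duke Math. J.}, 172:3321--3357, 2023.

\bibitem[Delon et~al.(2010)]{DSS}
J.~Delon, J.~Salomon, and A.~Sobolevski. Fast transport optimization for Monge costs on the circle. \emph{SIAM J. Appl. Math.}, 70:2239--2258, 2010.

\bibitem[D\'iaz Mart\'in et~al.(2023)]{LCOT}
R.~D\'iaz Mart\'in, I.~Medri, Y.~Bai, X.~Liu, K.~Yan, G.~K. Rohde, and S.~Kolouri. LCOT: Linear circular optimal transport. arXiv:2310.06002, 2023.

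\bibitem[Ford(2026)]{Ford}
W.~Ford. Quantitative stability, coercivity and uniqueness of optimal transport plans. arXiv:2609.35574, 2026.

\bibitem[Gigli(2011)]{Gigli}
N.~Gigli. On H\"older continuity-in-time of the optimal transport map towards measures along a curve. \emph{Proc. Edinb. Math. Soc.}, 54:401--409, 2011.

\bibitem[Gomes et~al.(2026)]{GRS}
A.~M. de~S\'a Gomes, C.~S. Rodrigues, and L.~A.~B. San Martin. The Wasserstein space of the circle is not flat. arXiv:2610.00625, 2026.

\bibitem[Han and Zhu(2026)]{HZ}
B.-X. Han and Z.-N. Zhu. Stability of optimal transport on sub-Riemannian manifolds. arXiv:2610.09688, 2026.

\bibitem[Kitagawa et~al.(2025)]{KLM}
J.~Kitagawa, C.~Letrouit, and Q.~M\'erigot. Stability of optimal transport maps on Riemannian manifolds. arXiv:2504.05412, 2025.

\bibitem[Letrouit(2026)]{Letrouit}
C.~Letrouit. Unstable optimal transport maps. \emph{C. R. Math.}, 364:333--344, 2026.

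\bibitem[Loeper(2005)]{Loeper}
G.~Loeper. On the regularity of the polar factorization for time dependent maps. \emph{Calc. Var. Partial Differential Equations}, 22:343--374, 2005.

\bibitem[M\'erigot(2026)]{Merigot}
Q.~M\'erigot. Preprint on the sharp stability of Brenier maps, 2026. Theorem 3.1, as quoted by Han and Zhu (2026).

\bibitem[OpenAI(2026)]{OpenAI}
OpenAI. Sharp one-third stability of Brenier maps. Preprint, github.com/openai/math, 2026.

\bibitem[Sarrazin and Schmitzer(2023)]{SS}
C.~Sarrazin and B.~Schmitzer. Linearized optimal transport on manifolds. arXiv:2303.13901, 2023.

\bibitem[Szyld(2006)]{Szyld}
D.~B. Szyld. The many proofs of an identity on the norm of oblique projections. \emph{Numer. Algorithms}, 42:309--323, 2006.

\bibitem[Wang and Wang(2026)]{WW}
S.~Wang and X.~Wang. One-third H\"older stability of optimal transport maps from log-concave sources. arXiv:2611.05534, 2026.

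\bibitem[Zemel and Panaretos(2019)]{ZP}
Y.~Zemel and V.~M. Panaretos. Fr\'echet means and Procrustes analysis in Wasserstein space. \emph{Bernoulli}, 25:932--976, 2019.

\end{thebibliography}

\appendix

\section{Technical Preliminaries}

\subsection{The cost of a shift}

For $P,Q\in\Qcal$, put
\[
C_{P,Q}(t):=\|\tau_tQ-P\|_2^2=\|Q-\tau_{-t}P\|_2^2 .
\]
The convexity of this function is due to \citet{DSS}. Its derivative gives the zero-mean condition in Theorem 3 of \citet{BP}. We need both facts without assuming densities, so we include proofs.

\begin{lemma}\label{lem:cost}
Let $P,Q\in\Qcal$ and $C=C_{P,Q}$.
\begin{enumerate}
\item For $t\in\R$ and $s>0$,
\begin{equation}\label{eq:second}
C(t+s)-2C(t)+C(t-s)=2\langle\tau_{t+s}Q-\tau_tQ,\ \tau_sP-P\rangle .
\end{equation}
The function $C$ is convex and coercive. It is strictly convex if $P$ is strictly increasing.
\item If $Q$ is continuous, then $C$ is continuously differentiable and
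\begin{equation}\label{eq:first}
C'(t)=2\int_0^1\big(Q(P^-(x)+t)-x\big)\dd x .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Integrate the identity
\[
(y'-x)^2+(y-x')^2-(y-x)^2-(y'-x')^2=2(y'-y)(x'-x)
\]
with $x=P$, $x'=\tau_sP$, $y=\tau_tQ$ and $y'=\tau_{t+s}Q$. By shift invariance, this gives \eqref{eq:second}. Both factors on the right of \eqref{eq:second} are nonnegative, and the first has integral $s$. As $C$ is continuous, it is convex, and strictly so if $\tau_sP>P$ for all $s>0$. By \eqref{eq:mean} and Jensen's inequality, $C(t)\geq\big(t+\int_0^1(Q-P)\dd u\big)^2$, so $C$ is coercive.

If $P$ is a smooth diffeomorphism, then
\[
C'(t)=2\int_0^1\big(Q(u)-P(u-t)\big)P'(u-t)\dd u .
\]
The substitution $x=P(u-t)$ and periodicity give \eqref{eq:first}. For general $P$, convolution with Gaussian kernels gives smooth diffeomorphisms $P_k\in\Qcal$ such that $P_k\to P$ and $P_k^{-1}\to P^-$ a.e., with locally uniform bounds. By dominated convergence, the integrated form of \eqref{eq:first} passes to the limit. The right-hand side of \eqref{eq:first} is continuous in $t$, which concludes the proof.
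\end{proof}

\subsection{The image of the logarithmic map}

The convexity in the next lemma is Corollary 1 of \citet{BP} when $\mu$ is absolutely continuous.

\begin{lemma}\label{lem:K}
The set $\Kcal$ is convex and compact in $L^2(0,1)$, and $|Q-R|\le1/2$ a.e.\ for every $Q\in\Kcal$. For each $x\in\R$, it contains the function
\[
B_x(u):=x+\tfrac12+\lfloor u-F(x)\rfloor .
\]
\end{lemma}

\begin{proof}
For $Q\in\Kcal$, Theorem \ref{thm:DSS} gives
\[
\|Q-R\|_2=W_2(\mu,[Q])\le\|d_R(Q,R)\|_2\le\|Q-R\|_2 .
\]
Hence $|Q-R|=d_R(Q,R)\le1/2$ a.e. The set $\Kcal$ is the intersection of the closed convex set $\Qcal$ with the closed half-spaces $\{Q:\|Q-R\|_2\le\|Q-\tau_{-t}R\|_2\}$, $t\ne0$. It is therefore closed and convex. Its elements are monotone and uniformly bounded on $(0,1)$, so it is compact by Helly's theorem.

If $F(x)<u<F(x)+1$, then $x<R(u)<x+1$ and $B_x(u)=x+1/2$. By periodicity, $|B_x-R|=d_R(B_x,R)$ a.e. The measure $[B_x]$ is a Dirac mass, so it has only one coupling with $\mu$. Thus $\|B_x-R\|_2=W_2(\mu,[B_x])$, and $B_x\in\Kcal$ by Theorem \ref{thm:DSS}.
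\end{proof}

Let $\rho$ be the image under $F$ of the Lebesgue measure on $\S_1$. It is the Stieltjes measure of $R$, viewed on $\R/\Z$.

\begin{lemma}\label{lem:density}
Suppose that $\mu$ has density $f$. Then $R$ is absolutely continuous if and only if $f>0$ a.e. In that case $\|R'\|_\infty=\|1/f\|_\infty$, and $\|R'\|_r^r=\int_0^1f^{1-r}\dd x$ for $1\le r<\infty$.
\end{lemma}

\begin{proof}
The function $F$ maps $\{f=0\}$ to a null set. If $\{f=0\}$ has positive measure, then $\rho$ is not absolutely continuous. Otherwise $F$ is a homeomorphism that sends $f\dd x$ to $\dd u$, so $\rho$ has density $1/(f\circ R)$. The substitution $u=F(x)$ gives the norms.
\end{proof}

\section{Proofs}

We omit the subscripts of $\Phi$, $\sigma$ and $\omega$ when $\mu$ and $p$ are fixed.

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}[Proof of item 1]
Let $P=Q_{\nu_1}$ and $Q=Q_{\nu_2}$. By Theorem \ref{thm:DSS}, there is $\theta$ such that $G:=\tau_{-\theta}Q$ satisfies
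\[
\|P-G\|_p=W_p(\nu_1,\nu_2)\le\Phi(s).
\]
Exchanging $\nu_1$ and $\nu_2$ if needed, we may assume $\theta\geq0$. We claim that $\theta<2s$.

Suppose that $\theta\geq2s$. The function $C_{R,G}=C_{R,Q}(\cdot-\theta)$ is strictly convex and is minimised at $\theta$, so
\[
C_{R,G}(2s)-C_{R,G}(s)<0 .
\]
The function $C_{R,P}$ is minimised at $0$. Using \eqref{eq:second} with $t=s$, then $D_s\geq\ell(s)$ and \eqref{eq:mean}, we get
\[
C_{R,P}(2s)-C_{R,P}(s)=C_{R,P}(s)-C_{R,P}(0)+2\langle\tau_{2s}P-\tau_sP,D_s\rangle\geq2s\,\ell(s).
\]
Subtract the first inequality from the second. Expanding $C_{R,H}(t)=\|H-\tau_{-t}R\|_2^2$ for $H=P,G$ and applying H\"older's inequality, we find
\[
2s\,\ell(s)<2\langle P-G,\ \tau_{-s}R-\tau_{-2s}R\rangle\le2\,\Phi(s)\|D_s\|_{p'}=2s\,\ell(s).
\]
This contradiction proves the claim.

By Lemma \ref{lem:K}, $|P-Q|\le1$ a.e. Hence, by \eqref{eq:mean} and \eqref{eq:basic},
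\[
\|P-Q\|_2^2\le\|P-Q\|_1\le\|P-G\|_p+\|G-Q\|_1\le\Phi(s)+\theta\le3s.\qedhere
\]
\end{proof}

\begin{proof}[Proof of item 2]
We must find $P,Q\in\Kcal$ with
\begin{equation}\label{eq:goal}
W_p([P],[Q])\le\Phi(s),\qquad\|d_R(P,Q)\|_2^2\geq s/32 .
\end{equation}
Write $\ell=\ell(s)$. Let $N\in\{2,4\}$, to be chosen below, and $r=s/N$. Divide a shortest arc of mass $s$ into $N$ arcs of equal mass. This gives points $x_0<\dots<x_N$ with $x_N-x_0=\ell$ and $F(x_j)=F(x_0)+jr$. Put $J=[F(x_0),F(x_0)+s)+\Z$ and
\[
P_0=\frac1N\sum_{j=0}^{N-1}B_{x_j},\qquad Q_0=\frac1N\sum_{j=1}^{N}B_{x_j}.
\]
Both functions lie in $\Kcal$ by Lemma \ref{lem:K}. From $B_{x_0}-B_{x_N}=\one_J-\ell$ and $\tau_rB_{x_j}-B_{x_{j-1}}=x_j-x_{j-1}$, we obtain
\begin{equation}\label{eq:block}
P_0-Q_0=\frac{\one_J-\ell}N,\qquad\tau_rQ_0-P_0=\frac\ell N .
\end{equation}

\emph{Case 1: $p>1$ and $\Phi(s)\geq s/4$.} Take $N=4$, $P=P_0$ and $Q=Q_0$. Then $W_p([P],[Q])\le\ell/4\le s/4\le\Phi(s)$. Since $|P-Q|\le1/4$, we have $d_R(P,Q)=|P-Q|$. Finally, $\|\one_J-\ell\|_2^2$ is at least the variance $s(1-s)$ of $\one_J$, so $\|P-Q\|_2^2\geq s(1-s)/16\geq s/32$.

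\emph{Case 2: $p>1$ and $\Phi(s)<s/4$.} Take $N=2$. We cancel the constant $\ell/2$ in \eqref{eq:block} by small jumps that move in the opposite direction. Define a positive periodic weight by
\[
g:=\lambda\Big(\frac{D_r}{\|D_r\|_{p'}}\Big)^{p'-1},\qquad\lambda:=\frac{\ell}{2\|D_r\|_{p'}} .
\]
Then $\|g\|_p=\lambda$ and $\langle g,D_r\rangle=\ell/2$. Since $D_s=D_r+\tau_rD_r$, we have $\|D_s\|_{p'}\le2\|D_r\|_{p'}$. Therefore
\begin{equation}\label{eq:m}
m:=\|g\|_1\le\lambda\le\Phi(s)/s<1/4 .
\end{equation}
Set
\[
P=\frac1{1+m}\Big(P_0+\int_0^1g(t)B_{R(t+r)}\dd t\Big),\qquad
Q=\frac1{1+m}\Big(Q_0+\int_0^1g(t)B_{R(t)}\dd t\Big).
\]
These are averages of elements of the closed convex set $\Kcal$, so they lie in $\Kcal$. As $F\circ R=\mathrm{Id}$,
\begin{align*}
B_{R(t+r)}(u)-B_{R(t)}(u)&=D_r(t)-\big(\lfloor u-t\rfloor-\lfloor u-r-t\rfloor\big),\\
B_{R(t)}(u+r)-B_{R(t+r)}(u)&=-D_r(t)+\big(\lfloor u+r-t\rfloor-\lfloor u-r-t\rfloor\big).
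\end{align*}
For $v\le w$, the number $\lfloor w-t\rfloor-\lfloor v-t\rfloor$ counts the points of $t+\Z$ in $(v,w]$. Its integral against $g(t)\dd t$ over $(0,1)$ is thus $\int_v^wg(t)\dd t$. Combining this with \eqref{eq:block} and $\langle g,D_r\rangle=\ell/2$ gives
\begin{align}
(1+m)(P-Q)(u)&=\tfrac12\one_J(u)-\int_{u-r}^ug(t)\dd t,\label{eq:far}\\
(1+m)(\tau_rQ-P)(u)&=\int_{u-r}^{u+r}g(t)\dd t.\label{eq:near}
\end{align}
By \eqref{eq:near}, Minkowski's integral inequality and \eqref{eq:m},
\[
W_p([P],[Q])\le2r\|g\|_p=s\lambda\le\Phi(s).
\]
By \eqref{eq:far} and \eqref{eq:m}, on $J$ we have
\[
\frac12\geq P-Q\geq\frac{1/2-m}{1+m}\geq\frac15 .
\]
So $d_R(P,Q)\geq1/5$ on $J$, and $\|d_R(P,Q)\|_2^2\geq s/25$.

\emph{Case 3: $p=1$.} Take $p_k\downarrow1$, and pairs $P_k,Q_k\in\Kcal$ satisfying \eqref{eq:goal} for $p_k$. By compactness, a subsequence converges in $L^2$ to a pair $P,Q\in\Kcal$. Since $\|D_s\|_{p_k'}\to\|D_s\|_\infty$,
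\[
W_1([P_k],[Q_k])\le W_{p_k}([P_k],[Q_k])\le\Phi_{\mu,p_k}(s)\longrightarrow\Phi_{\mu,1}(s).
\]
Both $W_1([P],[Q])$ and $\|d_R(P,Q)\|_2$ are continuous functions of $(P,Q)$ in $L^2$. Hence the limit pair satisfies \eqref{eq:goal} for $p=1$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:main}]
If $0<s<\sigma(\delta)$, then $\Phi(s)<\delta$, and item 2 gives $\omega(\delta)^2\geq s/32$. If $\Phi(s)\geq\delta$, item 1 gives $\omega(\delta)^2\le3s$. If no $s$ satisfies $\Phi(s)\geq\delta$, then $\omega(\delta)^2\le1\le3\sigma(\delta)$ by Lemma \ref{lem:K}.
\end{proof}

\subsection{Proofs of Corollaries \ref{cor:holder} and \ref{cor:zero}}

\begin{proof}[Proof of Corollary \ref{cor:holder}]
\emph{Item 1.} If $\omega(\delta)\le C\delta^\alpha$, then $s/32\le C^2\Phi(s)^{2\alpha}$ by item 2 of Theorem \ref{thm:main}. Conversely, if $\Phi(s)\geq cs^{1/(2\alpha)}$, then $\sigma(\delta)\le(\delta/c)^{2\alpha}$, and \eqref{eq:main} applies. The bound $\Phi(s)\le s$ excludes $\alpha>1/2$.

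\emph{Item 2.} Write
\[
\frac{\Phi(s)}s=\frac{\ell(s)}s\cdot\frac s{\|D_s\|_{p'}} .
\]
Both factors are at most one, so the product is bounded away from zero if and only if each factor is. For the first factor, this says that $F$ is Lipschitz, that is, $\mu$ has a bounded density. For the second, it says that the difference quotients of $R$ are bounded in $L^{p'}$. As $p'>1$, this holds if and only if $R$ is absolutely continuous with $R'\in L^{p'}$. Now apply Lemma \ref{lem:density}, noting that $1-p'=-1/(p-1)$ for $p>1$.

\emph{Item 3.} Condition \eqref{eq:frostman} is equivalent to $\ell(s)\geq cs^{1/\beta}$ on $(0,1/2]$ for some $c>0$. Item 1 and \eqref{eq:basic} then give the first equivalence, and also the exponent $\alpha$ defined by $1/(2\alpha)=1/p+1/\beta$. If the support omits an arc of length $\gamma$, then $R$ has a jump of size at least $\gamma$. So $D_s\geq\gamma$ on an interval of length $s$, and $\|D_s\|_{p'}\geq\gamma s^{1/p'}$. Together with \eqref{eq:basic}, this yields
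\begin{equation}\label{eq:gap}
s^{1/p}\ell(s)\le\Phi(s)\le\gamma^{-1}s^{1/p}\ell(s),
\end{equation}
which proves the last equivalence.

\emph{Item 4.} Here $\ell(s)\asymp s$. Without full support, \eqref{eq:gap} gives $\Phi(s)\asymp s^{1+1/p}$, so $\sigma(\delta)\asymp\delta^{p/(p+1)}$. With full support, $R$ is uniformly continuous, so
\[
\|D_s\|_{p'}\le\|D_s\|_\infty^{1/p}s^{1/p'}=o(s^{1/p'}).
\]
Then $\Phi(s)/s^{1+1/p}\to\infty$ and $\sigma(\delta)=o(\delta^{p/(p+1)})$. In both cases we conclude by \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:zero}]
After a rotation, $x_0=0$. Then $|F(x)|\asymp|x|^{k+1}$ near zero, and so $R'(u)=1/f(R(u))\asymp d_R(u,0)^{-k/(k+1)}$. Integrating over $[u,u+s]$ gives $D_s(u)\asymp s(s+|u|)^{-k/(k+1)}$ for $|u|\le1/2$. The density is bounded, so $\ell(s)\asymp s$. Therefore
\[
\Phi_{\mu,2}(s)\asymp s\Big(\int_0^{1/2}(s+u)^{-\frac{2k}{k+1}}\dd u\Big)^{-1/2}\asymp
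\begin{cases}
s,&k<1,\\
s\log^{-1/2}(1/s),&k=1,\\
s^{(3k+1)/(2k+2)},&k>1.
\end{cases}
\]
Invert these functions and apply \eqref{eq:main}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lip}}

We differentiate the optimal map along a path of targets, as \citet{Loeper} and \citet{CDK} do in higher dimension. On the circle the derivative is a projection, whose norm can be computed.

\begin{proof}
By Lemma \ref{lem:cost}, a continuous $Q\in\Qcal$ lies in $\Kcal$ if and only if
\[
\Lambda(Q):=\int_0^1\big(Q(F(x))-x\big)\dd x=0 .
\]
Let $G\in\Qcal$ be smooth, let $w$ be smooth and periodic, and put $G_z=G+zw$. Consider an open interval of $z$ on which $G_z'>0$, where primes denote derivatives in $u$. There is a unique $t(z)$ such that $H_z:=\tau_{t(z)}G_z$ lies in $\Kcal$. Since $\partial_t\Lambda(\tau_tG_z)=\int\tau_tG_z'\dd\rho>0$, the function $t(z)$ is continuously differentiable by the implicit function theorem. Differentiating $\Lambda(H_z)=0$ gives
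\begin{equation}\label{eq:proj}
\partial_zH_z=\Pi_{H_z'}(\tau_{t(z)}w),\qquad\text{where}\quad\Pi_qv:=v-\frac{\int v\dd\rho}{\int q\dd\rho}\,q .
\end{equation}
Suppose that $\rho=R'\dd u$ with $R'\in L^2$. Then $I-\Pi_q$ is a bounded projection of rank one on $L^2(0,1)$. A bounded projection $E\neq0,I$ on a Hilbert space satisfies $\|E\|=\|I-E\|$ \citep[see][]{Szyld}. Hence
\begin{equation}\label{eq:norm}
\|\Pi_q\|=\frac{\|q\|_2\|R'\|_2}{\langle q,R'\rangle}.
\end{equation}
Call $q$ \emph{admissible} if it satisfies the constraints in \eqref{eq:lip}.

\emph{Upper bound.} Assume that $R$ is absolutely continuous with $R'\in L^2$. Let $L^*$ be the supremum in \eqref{eq:lip}. It is finite because $\|q\|_2\le1/a$ and $\langle q,R'\rangle\geq1/b$. Let $G_0,G_1\in\Qcal$ be smooth with admissible derivatives, and take $G=G_0$ and $w=G_1-G_0$. Then $H_z'$ is admissible for $0\le z\le1$. Integrating \eqref{eq:proj},
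\[
d_\mu([G_0],[G_1])=\|H_1-H_0\|_2\le L^*\|G_1-G_0\|_2 .
\]
Mollification preserves admissibility, and $\log_\mu$ is continuous by Theorem \ref{thm:main}. So the inequality holds for arbitrary lifts of measures in $\Wcal_{a,b}$. Choosing optimal lifts in Theorem \ref{thm:DSS} gives $L_\mu(a,b)\le L^*$.

\emph{Lower bound.} Assume that $L:=L_\mu(a,b)$ is finite. Let $q$ be smooth, periodic and admissible, with $1/b<q<1/a$. Let $G$ be the primitive of $q$ with $\Lambda(G)=0$, so that $t(0)=0$. For smooth periodic $w$ and small $z$, we have $[G_z]\in\Wcal_{a,b}$, and hence
\[
\|H_z-H_0\|_2\le L\,W_2([G_z],[G])\le L|z|\,\|w\|_2 .
\]
Dividing by $|z|$ and letting $z\to0$ gives $\|\Pi_qw\|_2\le L\|w\|_2$. For $q=1$ this implies $|\int w\dd\rho|\le(L+1)\|w\|_2$. By the Riesz representation theorem, $\rho$ has a density in $L^2$, so $R$ is absolutely continuous with $R'\in L^2$. Now \eqref{eq:norm} applies. The functions $q$ just considered are $L^2$-dense among the admissible ones, so $L\geq L^*$.

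\emph{Special cases.} The condition on $f$ follows from Lemma \ref{lem:density}. If $\mu$ is uniform, then $R'=1$ and $L^*=\sup\|q\|_2$. Integrating $(1/a-q)(q-1/b)\geq0$ gives $\|q\|_2^2\le1+(1/a-1)(1-1/b)$, with equality when $q$ takes only the values $1/a$ and $1/b$. If $\mu\in\Wcal_{a,b}$, put $\kappa=b/a$. Integrating $(\kappa R'-q)(q-R'/\kappa)\geq0$ gives the classical reverse Cauchy--Schwarz inequality
\[
2\|q\|_2\|R'\|_2\le\|q\|_2^2+\|R'\|_2^2\le(\kappa+1/\kappa)\langle q,R'\rangle .
\]
Finally, $(\kappa+1/\kappa)/2=1+(b-a)^2/(2ab)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:bary}}

Fix a lift $Q_i$ of each $\mu_i$. Put $C_{ij}(t)=\|\tau_tQ_i-Q_j\|_2^2$, so that $C_{ji}(t)=C_{ij}(-t)$. For $\theta\in\R^n$, define
\[
M(\theta)=\frac1n\sum_i\tau_{\theta_i}Q_i\in\Qcal,\qquad
V(\theta)=\frac1{n^2}\sum_{i<j}C_{ij}(\theta_i-\theta_j).
\]
The decomposition of variance in $L^2$ gives, for every $P\in\Qcal$,
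\begin{equation}\label{eq:variance}
\frac1n\sum_i\|\tau_{\theta_i}Q_i-P\|_2^2=V(\theta)+\|M(\theta)-P\|_2^2 .
\end{equation}
Adding a multiple of $\one=(1,\dots,1)$ to $\theta$ changes neither $V(\theta)$ nor $[M(\theta)]$.

\begin{proof}
By Theorem \ref{thm:DSS}, the minimum over $\theta$ of the left-hand side of \eqref{eq:variance} is $n^{-1}\sum_iW_2^2([P],\mu_i)$. The barycentres are therefore exactly the measures $[M(\theta)]$ with $\theta$ minimising $V$.

By Lemma \ref{lem:cost}, $V$ is convex. If $\mu_j$ is atomless, each $C_{ij}$ is strictly convex and coercive, so $V$ is strictly convex and coercive on $\R^n/\R\one$. Hence it has a minimiser $\theta^*$, unique modulo $\one$, and $\bar\mu=[M(\theta^*)]$ is the only barycentre. Every $M(\theta)$ is strictly increasing, so $\bar\mu$ is atomless.

Suppose that all the $\mu_i$ are atomless. For any lift $P$ of an atomless measure, the two ingredients of its profile are
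\[
\ell(s)=\inf_u\big(P((u+s)-)-P(u+)\big),\qquad\|D_s\|_{p'}=\|\tau_sP-P\|_{p'},
\]
where $P(u\pm)$ are one-sided limits. The first is concave in $P$, and the second is convex. Since $M(\theta^*)$ is an average of lifts of the $\mu_i$, it follows that
\[
\Phi_{\bar\mu,p}(s)\geq\min_i\Phi_{\mu_i,p}(s).
\]
If $s<\sigma_{\bar\mu,p}(\delta)$, then $\Phi_{\mu_i,p}(s)<\delta$ for some $i$, and item 2 of Theorem \ref{thm:main} gives $\omega_{\mu_i,p}(\delta)^2\geq s/32$. Thus
\[
\omega_{\bar\mu,p}(\delta)^2\le3\,\sigma_{\bar\mu,p}(\delta)\le96\max_i\omega_{\mu_i,p}(\delta)^2 .
\]

If all the $\mu_i$ belong to $\Wcal_{a,b}$, then $M(\theta^*)$ is Lipschitz with derivative in $[1/b,1/a]$. So $\bar\mu\in\Wcal_{a,b}$, and Theorem \ref{thm:lip} applies.
\end{proof}

\subsection{Proof of Theorem \ref{thm:algo}}

\begin{proof}
We keep the notation of the previous subsection. One step of \eqref{eq:algo} takes a lift of $\nu^{(k)}$, selects the nearest shift of each $Q_i$, and averages these shifts. The resulting measure does not depend on the lift chosen. Hence $\nu^{(k)}=[M(\theta^{(k)})]$ for $k\geq1$, and this measure is atomless. Here $\theta_i^{(k+1)}$ is the minimiser of
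\begin{equation}\label{eq:update}
t\mapsto\|\tau_tQ_i-M(\theta)\|_2^2=\frac1n\sum_{j=1}^nC_{ij}(t-\theta_j)-V(\theta)
\end{equation}
for $\theta=\theta^{(k)}$. The identity in \eqref{eq:update} is \eqref{eq:variance} with $P=\tau_tQ_i$.

\emph{Item 1.} Let $U(\eta,\theta)=n^{-1}\sum_i\|\tau_{\eta_i}Q_i-M(\theta)\|_2^2$. This function is continuous, and is unchanged if the same multiple of $\one$ is added to both arguments. By \eqref{eq:variance}, $V(\eta)\le U(\eta,\theta)$ and $V(\theta)=U(\theta,\theta)$. Therefore
\begin{equation}\label{eq:descent}
V(\theta^{(k+1)})\le U(\theta^{(k+1)},\theta^{(k)})=\min_\eta U(\eta,\theta^{(k)})\le V(\theta^{(k)}).
\end{equation}
So $V(\theta^{(k)})$ converges, and $\theta^{(k)}-\theta^{(k)}_n\one$ is bounded by coercivity. Let $\theta$ be a cluster point of the latter sequence. Passing to the limit in \eqref{eq:descent} gives $U(\theta,\theta)=V(\theta)\le U(\eta,\theta)$ for every $\eta$. Thus $\theta_i$ minimises \eqref{eq:update} for each $i$.

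Relabel the measures so that $\mu_1,\dots,\mu_{n-1}$ have full support. By Lemma \ref{lem:cost}, $C_{ij}$ is continuously differentiable for $i<n$ and all $j$. In particular, $V$ is continuously differentiable. For $i<n$ we also have $C_{ii}'(0)=0$, since $C_{ii}$ is minimised at zero. The first-order condition for \eqref{eq:update} then reads
\[
0=\sum_{j\neq i}C_{ij}'(\theta_i-\theta_j)=n^2\,\partial_iV(\theta),\qquad i<n.
\]
Invariance along $\one$ gives $\partial_nV(\theta)=0$ as well. By convexity, $\theta$ minimises $V$, so $\theta=\theta^*-\theta_n^*\one$. The cluster point is thus unique, and the sequence converges. Since $M$ is continuous with values in $L^2$, we obtain $W_2(\nu^{(k)},\bar\mu)\to0$.

\emph{Item 2.} By \eqref{eq:first}, all difference quotients of $C_{ij}'$ lie in $[2/b,2/a]$. The update rule and the condition $\nabla V(\theta^*)=0$ give
\[
\sum_{j=1}^nC_{ij}'(\theta_i^{(k+1)}-\theta_j^{(k)})=0,\qquad\sum_{j=1}^nC_{ij}'(\theta_i^*-\theta_j^*)=0 .
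\]
Put $e^{(k)}=\theta^{(k)}-\theta^*$. Subtracting the two equations, we find numbers $c_{ij}\in[2/b,2/a]$, depending on $k$, with $\sum_jc_{ij}(e_i^{(k+1)}-e_j^{(k)})=0$. So each $e_i^{(k+1)}$ is a weighted mean of the $e_j^{(k)}$, with all weights at least $a/(nb)$. Removing this common part of the weights, and writing $\operatorname{osc}e=\max_ie_i-\min_ie_i$, we get
\[
\operatorname{osc}e^{(k+1)}\le(1-a/b)\operatorname{osc}e^{(k)} .
\]
By Lemma \ref{lem:K}, all the $\tau_{\theta_i^{(1)}}Q_i$ are within $1/2$ of one lift of $\nu^{(0)}$. Likewise, all the $\tau_{\theta_i^*}Q_i$ are within $1/2$ of $M(\theta^*)$, because $\theta_i^*$ minimises \eqref{eq:update} for $\theta=\theta^*$. By \eqref{eq:mean}, the $e_i^{(1)}$ are then within $1$ of a common number, so $\operatorname{osc}e^{(1)}\le2$.

For each $k$ there is therefore $c\in\R$ with $\max_i|e_i^{(k)}-c|\le(1-a/b)^{k-1}$. The $Q_i$ are $1/a$-Lipschitz, so
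\[
W_2(\nu^{(k)},\bar\mu)\le\|M(\theta^{(k)})-M(\theta^*+c\one)\|_2\le a^{-1}(1-a/b)^{k-1}.
\]

\emph{Item 3.} Let $\nu^{(0)}$ be uniform on an arc of length $1/10$, and let $P$ be a lift of it. Take the two rotations $\mu_1=[P-3/8]$ and $\mu_2=[P+3/8]$. Since $P$ has a jump of size $9/10$, we have $\|\tau_tP-P\|_2^2\geq0.81|t|$ for $|t|\le1$. For $|t|\geq1$ the same bound follows from \eqref{eq:mean} and Jensen's inequality. Hence, for $c=\pm3/8$ and all $t$,
\[
\|\tau_t(P+c)-P\|_2^2=c^2+2ct+\|\tau_tP-P\|_2^2\geq c^2+(0.81-0.75)|t|.
\]
The lifts of $\mu_1$ and $\mu_2$ nearest to $P$ are thus $P-3/8$ and $P+3/8$. Their average is $P$, so $\nu^{(0)}$ is a fixed point of \eqref{eq:algo}, at distance $3/8$ from each datapoint. The measure $[P+1/2]$ is within distance $1/8$ of each datapoint. Hence $\nu^{(0)}$ is not the barycentre.
\end{proof}

\end{document}
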